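\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\mdfsetup{frametitlealignment=\centering}
\mdfdefinestyle{offset}{leftmargin=23pt,rightmargin=23pt,
  innertopmargin=.5\baselineskip,innerbottommargin=.5\baselineskip}

\newcommand{\bids}{\mathbf{b}}
\newcommand{\vals}{\mathbf{v}}
\newcommand{\ws}{\mathbf{w}}
\newcommand{\allocs}{\mathbf{x}}

\title{The Single-Block Incentive Guarantees of EIP-1559:\\
A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roughgarden proved that, for a single block, the EIP-1559 fee
mechanism is incentive compatible for a myopic miner and resists
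off-chain agreements.  He also proved that users have an obvious
optimal bid, provided the base fee is not excessively low and ties
favor inclusion.  This report derives all three guarantees from one
identity, with no case analysis of deviations.
\end{abstract}

\section{TL;DR}

\subsection{A Brief Description of the Proof}

Under EIP-1559~\cite{spec}, an included transaction pays its bid.  A
base fee of $r$ per unit of gas is burned and the rest goes to the
miner, who also bears a cost of $\mu$ per unit of gas.  The main
result of Roughgarden's analysis~\cite[Section~6]{R20} consists of
guarantees for the miner, for the users, and against collusion between
them.  Each is proved there by its own argument.

We instead add up, once, the utilities of the miner and an arbitrary
set~$S$ of users.  The three guarantees correspond to three choices
of~$S$.

\begin{mdframed}[style=offset,frametitle={Who Joins the Miner?}]
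\begin{enumerate}
\item {\em Nobody.}  The sum is the objective of the allocation rule,
  less $r+\mu$ per unit of fake gas.  So the miner should follow the
  rule.
\item {\em Everybody.}  Values replace bids in that objective.  So
  truthful bids already maximize joint utility.
\item {\em One user.}  The miner is free to drop this user.  So no bid
  can serve the user better than an option to buy gas at price
  $r+\mu$.
\end{enumerate}
\end{mdframed}

\subsection{Three Key Takeaways}

\begin{enumerate}
\item The proof uses no outside results, and it covers arbitrary gas
  limits, block capacity, base fee, and marginal cost.  The guarantees
  for the miner and against collusion hold at every level of demand.
  (Section~\ref{s:proof})

\item The guarantee for users assumes, as in~\cite{R20}, that the base
  fee is not excessively low and that ties favor inclusion.  Neither
  assumption can be dropped.  We obtain it in the stronger form
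  of~\cite{R21}, where the other users may bid anything up to their
  values.  (Sections~\ref{s:proof} and~\ref{ss:ties})

\item The guarantees are known, and their earlier proofs are already
  elementary.  Our saving is that three utility calculations become
  one, and the four-case argument for users becomes a subtraction.
  (Section~\ref{ss:compare})
\end{enumerate}

\subsection{Organization of Report}

Section~\ref{s:model} recalls the model and definitions.
Section~\ref{s:proof} states the theorem and contains its entire
proof.  Section~\ref{s:add} compares the proof with earlier ones and
examines the assumptions, and Section~\ref{s:conc} sums up.

\section{The 1559 Mechanism and Incentive Compatibility}\label{s:model}

Everything in this section comes from~\cite[Sections~5 and~6]{R20},
specialized to the 1559 mechanism.

\subsection{The Basic Model}

Fix any on-chain history, and with it a base fee $r \ge 0$.  Let
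$\mu \ge 0$ be the miner's marginal cost of gas, and put
\[
\pi := r + \mu .
\]
The mempool $M$ is a finite set of transactions with distinct
creators, the {\em users}.  A transaction $t \in M$ has a gas limit
$g_t > 0$, and a value $v_t \ge 0$ and bid $b_t \ge 0$ per unit of
gas.\footnote{A tip $\delta_t$ and fee cap $c_t$ produce the bid
$\min\{r+\delta_t,c_t\}$.  Every nonnegative bid arises in this way.}
Write $g(T) = \sum_{t \in T} g_t$.  A set $T$ is {\em feasible} if
$g(T) \le G$, where $G$ is the maximum block size.

The miner publishes a feasible block $R \cup F$.  Here $R \subseteq M$
holds the real transactions, and $F$ holds fake ones of the miner's
own making, with any gas limits and bids.\footnote{As in~\cite{R20},
we disregard fake transactions that are left out of the block.}

For a vector $\ws$, which will be the bids $\bids$ or the values
$\vals$, define
\[
W_{\ws}(T) := \sum_{t \in T} g_t\,(w_t - \pi)
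\qquad\text{and}\qquad
E(\ws) := \{ t \in M : w_t \ge \pi \}.
\]

\subsection{Allocation, Payment, and Burning Rules}

\begin{definition}[1559 Mechanism]\label{def:1559}
The intended block $\allocs(\bids)$ is a feasible subset of $M$ that
maximizes $W_{\bids}$.  If $E(\bids)$ is feasible then it is such a
maximizer, and ties are broken in its favor.  For each unit of gas of
an included transaction $t$, the amount $r$ is burned and $b_t - r$ is
paid to the miner.\footnote{If $b_t < r$, the miner covers the
shortfall.  Forbidding such inclusions would only remove deviations,
because no maximizer of $W_{\bids}$ contains a bid below $\pi$.}
\end{definition}

The tie-breaking convention is the one used in the proof
of~\cite[Theorem~6.8]{R20}; it is spelled out
in~\cite[Example~2.13]{BGR}.

\begin{definition}[Utilities]\label{def:util}
When the block $R \cup F$ is published, the creator of $t \in M$ has
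utility $u_t := g_t(v_t - b_t)$ if $t \in R$, and $u_t := 0$
otherwise.  The (myopic) miner has utility
\[
u_m :=
\underbrace{\sum_{t \in R} g_t\,(b_t - r)}_{\text{payments received}}
\;-\; \underbrace{r \cdot g(F)}_{\text{burn on fakes}}
\;-\; \underbrace{\mu \cdot g(R \cup F)}_{\text{cost of gas}} .
\]
The {\em joint utility} is $u_m + \sum_{t \in M} u_t$.
\end{definition}

\subsection{Incentive Compatibility and Off-Chain Agreements}

The next two definitions are required to hold for every history and
mempool.

\begin{definition}[MMIC and $\gamma$-Costly]
A mechanism is {\em incentive compatible for myopic miners (MMIC)} if,
for all bids $\bids$, the choice $R = \allocs(\bids)$, $F = \emptyset$
maximizes~$u_m$.  It is {\em $\gamma$-costly} if publishing $R \cup F$
always gives the miner at least $\gamma \cdot g(F)$ less utility than
publishing $R$.
\end{definition}

\begin{definition}[OCA-Proof]
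In an {\em off-chain agreement (OCA)}, the miner and users settle on a
feasible set $R \subseteq M$, bids for its transactions, and side
payments among themselves.  (Side payments cancel in the joint
utility.)  A mechanism is {\em OCA-proof} if there are bids whose
intended block has at least the joint utility of every OCA.
\end{definition}

For users' incentives, the miner is assumed to publish the intended
block.

\begin{definition}[Symmetric EPNE]
A bid is a {\em best response} for $t$ if it maximizes $u_t$ when the
other bids are held fixed.  A map $b^*$ from values to bids is a {\em
symmetric ex post Nash equilibrium (EPNE)} for $M$ if, for each
$t \in M$, the bid $b^*(v_t)$ is a best response to the bids
$b^*(v_s)$, $s \ne t$.\footnote{As in the proof
of~\cite[Theorem~6.8]{R20}, $M$ includes the transaction whose bid is
being examined.}
\end{definition}

\begin{definition}[Excessively Low Base Fee]
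The base fee is {\em excessively low} for $M$ if $E(\vals)$ is not
feasible.
\end{definition}

\section{Formal Analysis of the 1559 Mechanism}\label{s:proof}

Part~(a) below is Theorem~6.4 and Corollary~6.5 of~\cite{R20}, and
part~(b) is Theorem~6.12.  The last sentence of part~(c) is
Theorem~6.8.

\begin{theorem}[Guarantees for the 1559 Mechanism~\cite{R20,R21}]\label{t:main}
The mechanism of Definition~\ref{def:1559} has the following
properties.
\begin{itemize}
\item[(a)] It is MMIC and $(r+\mu)$-costly.
\item[(b)] It is OCA-proof.
\item[(c)] Suppose the base fee is not excessively low for $M$.  Then,
  for each $t \in M$, the bid $b^*(v_t) := \min\{v_t,\, r+\mu\}$ is a
  best response whenever $b_s \le v_s$ for all $s \neq t$.  In
  particular, $b^*$ is a symmetric EPNE for $M$.
\end{itemize}
\end{theorem}

\begin{proof}
For all bids $\bids$, every block $R \cup F$, and every
$S \subseteq M$,
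\begin{equation}\label{eq:id}
\boxed{\; u_m + \sum_{t \in S} u_t
\;=\; W_{\bids}(R \setminus S) + W_{\vals}(R \cap S) - \pi \cdot g(F). \;}
\end{equation}
Indeed, per unit of gas, the miner nets $-\pi$ from a fake transaction
and $b_t - \pi$ from a real one, and adding the creator's $v_t - b_t$
turns the latter into $v_t - \pi$.

\medskip\noindent
(a) {\em Take $S = \emptyset$.}  Then
$u_m = W_{\bids}(R) - \pi \cdot g(F)$.  So fake gas costs exactly
$\pi \ge 0$ per unit, and $u_m$ is maximized by $R = \allocs(\bids)$,
$F = \emptyset$.

\medskip\noindent
(b) {\em Take $S = M$ and $F = \emptyset$.}  The joint utility is
$W_{\vals}(R)$, whatever the bids.  It is maximized by
$\allocs(\vals)$, the intended block for the bids $\bids = \vals$.

\medskip\noindent
(c) {\em Take $S = \{t\}$, $R = \allocs(\bids)$, and $F = \emptyset$,}
for arbitrary bids $\bids$.  The miner could have published
$R \setminus \{t\}$, so $u_m \ge W_{\bids}(R \setminus \{t\})$ by~(a).
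Subtracting this from~\eqref{eq:id} gives
\begin{equation}\label{eq:cap}
u_t \;\le\; W_{\vals}(R \cap \{t\}) \;\le\; g_t \cdot \max\{v_t - \pi,\, 0\}.
\end{equation}
The right-hand side does not involve the bids, so any bid that attains
it is a best response.  If $b_t = b^*(v_t)$ and $b_s \le v_s$ for all
$s \ne t$, then $E(\bids)$ lies in the feasible set $E(\vals)$, and
hence $R = E(\bids)$.  Thus $t$ is included exactly when
$v_t \ge \pi$, and then it pays $\pi$ per unit of gas.  This attains
the bound.
\end{proof}

\begin{remark}[Origins of the Ingredients]
The cancellation of payments inside a coalition, and its use with
truthful bids in~(b), are taken from~\cite{R20}.  Chung and
Shi~\cite{CS} compare a user's utility with that of the coalition of
the miner and that user, in order to prove impossibility results.
Gafni and Yaish~\cite[Lemma~3.5]{GY} make a similar comparison for a
single bidder.  The subtraction in~(c) is an instance of a classical
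argument about the core: a bidder cannot receive more than its marginal
contribution, or the others would do better without it (see e.g.\
Ausubel and Milgrom~\cite{AM}).  Our contribution is to arrange these
ingredients so that one identity proves the whole theorem.
\end{remark}

\section{Additional Remarks}\label{s:add}

\subsection{What Has Been Simplified?}\label{ss:compare}

The simplest earlier complete proof that we know of is the original
one~\cite{R20}.  It evaluates the miner's utility, the joint utility,
and a user's utility in three separate arguments.  Our parts~(a)
and~(b) merge the first two and have the same mathematical content.

The main difference lies in the third and longest argument.  The
original divides users into high-value and low-value types.  For each
type it considers two possible effects of changing the bid, and it
tabulates the resulting comparisons.\footnote{One of these cases
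states that a high-value user's utility is unaffected by bidding above
$\pi$.  In fact the utility falls, since the user pays its bid.  The
slip does not affect the conclusion.}  Inequality~\eqref{eq:cap}
replaces all four cases by reusing the guarantee already proved for
the miner.  It holds at every bid vector, however congested the block
and however ties are broken.  We therefore never need to work out what
a deviation does to the block.

Roughgarden's later treatment~\cite{R21} also keeps the three
guarantees apart.  It obtains MMIC from a general sufficient condition
(Theorem~5.2 there) and OCA-proofness from a general characterization
(Proposition~5.10), and it proves the guarantee for users separately
(Theorem~5.7).  Those criteria have the advantage of applying to other
mechanisms.  The survey of Tang and Zhang~\cite[Section~9.1]{TZ}
likewise devotes one proposition to each property.

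Brief accounts of special cases also exist.  Bahrani, Garimidi, and
Roughgarden~\cite[Example~2.13]{BGR} summarize the miner and user
guarantees when $\mu = 0$ and all eligible transactions fit.  Ganesh,
Thomas, and Weinberg~\cite[Section~5.1]{GTW} sketch a proof for a
fully burned posted price with unlimited capacity.  Neither setting
includes congested blocks, which parts~(a) and~(b) must handle.

\subsection{Are the Assumptions for Users Needed?}\label{ss:ties}

Parts~(a) and~(b) and inequality~\eqref{eq:cap} do not use the
tie-breaking convention.  The next proposition identifies exactly what
the equilibrium requires.

\begin{prop}[When the Obvious Bids Form an Equilibrium]\label{prop:ties}
Let $\allocs$ maximize $W_{\bids}$ over feasible subsets of $M$ with
arbitrary tie-breaking, and suppose $g_t \le G$ for all $t \in M$.
Then $b^*$ is a symmetric EPNE for $M$ if and only if, when all users
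follow $b^*$, the intended block contains every $t$ with $v_t > \pi$.
\end{prop}

\begin{proof}
Let all users follow $b^*$.  A user with $v_t \le \pi$ bids its value
and has utility~$0$.  An included user with $v_t > \pi$ has utility
$g_t(v_t - \pi)$.  Both attain the bound in~\eqref{eq:cap}, which
proves sufficiency.

Conversely, suppose some $t$ with $v_t > \pi$ is excluded, and let it
bid $(v_t + \pi)/2$ instead.  Now $W_{\bids}(\{t\}) > 0$, while
$W_{\bids} \le 0$ on every set that omits $t$.  Since $\{t\}$ is
feasible, every maximizer contains $t$, and $u_t$ rises from $0$ to
$g_t(v_t - \pi)/2$.
\end{proof}

When all users follow $b^*$, the empty block is one of the maximizers
of $W_{\bids}$.  So part~(c) would be false with unrestricted
tie-breaking.  And if the transactions with $v_t > \pi$ fit
individually but not together, no tie-breaking rule makes $b^*$ an
equilibrium.

\section{Conclusions}\label{s:conc}

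The single-block guarantees of EIP-1559 all come from
identity~\eqref{eq:id}, applied to the miner together with no users,
all users, or one user.  At every level of demand, the identity bounds
what each of these parties can obtain.  The assumptions on the base fee
and on ties enter only in the last step, where they ensure that a
user's obvious bid reaches its bound.

\end{document}
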